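# Which of several equal peaks does a kernel regression estimator choose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a regression function on an interval attain its maximum at finitely many interior points, with growth of the same order $\alpha$ at each. We ask which of them are found by maximizing the Nadaraya–Watson estimator. We assume bounded responses, continuous positive design density and conditional variance, a symmetric unimodal kernel of compact support (continuous or uniform), and a bandwidth $h_n\to0$ that varies regularly with index greater than $-1$. With $\lambda_n=nh_n^{2\alpha+1}$, the $j$-th peak is chosen with probability $\lambda_n^{p_j}e^{-q_j\lambda_n}$, up to constant factors and arbitrarily small changes of the exponents, which we identify. All peaks are almost surely cluster points of the maximizers, in every such model, if and only if $\sum_n n^{-1}(\lambda_ne^{-\lambda_n})^Q=\infty$ for all $Q>0$. For bandwidths close to $n^{-1/(2\alpha+1)}$ we also find the exact threshold of relaxation for almost sure Hausdorff convergence.

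## 1. Introduction

Let $(X_i,Y_i)$ be independent copies of a random vector $(X,Y)$ in $\mathbb R^2$, where $X$ has density $g$. Put $m(x)=E(Y\mid X=x)$ and $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$. The Nadaraya–Watson estimator is

$$\hat m_{n,h}(x)=\frac{\sum_{i\le n}Y_iK((x-X_i)/h)}{\sum_{i\le n}K((x-X_i)/h)},\qquad 0/0:=0. \tag{1.1}$$

Let $\Psi_0$ and $\Psi_n$ be the sets of maximizers of $m$ and $\hat m_{n,h_n}$ on a compact interval $\chi$.

Sinotina and Vogel [SV12], following Pflug [Pf03] and Vogel [Vo08], use neighborhoods of $\Psi_n$ as confidence sets for $\Psi_0$. When there are several modes, their argument shows only that $\Psi_n$ is close to some part of $\Psi_0$. They therefore pass to relaxed sets of near-maximizers.

Which part of $\Psi_0$ is approximated? One might expect ties to be broken at random, so that every mode turns up sooner or later. In general this is true only in a narrow range of bandwidths.

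For example, assume the conditions of Section 2, with $m(x_j)-m(x)\sim a_j(x-x_j)^2$ at each mode $x_j$, and let $h_n=n^{-b}$ with $0<b<1$. Then almost surely:

- If $b<1/5$, the maximizers accumulate only at the *flattest* peaks, where $a_j$ is smallest.
- If $b>1/5$, they accumulate only at the *noisiest* peaks, where $\sigma^2(x_j)/g(x_j)$ is largest.
- If $b=1/5$, they accumulate at every peak.

The transitions occur when $nh_n^5$ is a multiple of $\log\log n$ or a negative power of $\log n$. We determine both critical constants for each peak.

The theory of kernel mode estimation, from Parzen [Pa62] and Eddy [Ed80] to Ziegler [Zi02] for random design regression and the iterated logarithm law of Mokkadem and Pelletier [MP03], assumes a unique mode. Ferger [Fe04] gives a general argmax theorem for limit processes with several maximizers. The closest work on almost sure recovery of a whole solution set is by Blanchard and Jaffe [BJ25], who characterize the relaxation rates that give Hausdorff consistency for Fréchet mean sets. Their objective is an unbiased sample average. Here there is also smoothing bias, and a growing number of independent local averages compete at each peak. These two effects produce the two selection rules. We know of no earlier determination of these rules or of their thresholds.

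Several ingredients are familiar. We combine moderate deviations with blocking, as in the functional laws of Deheuvels and Mason [DM94]. The pair of constants $\sqrt\theta$ and $\sqrt{1+\theta}$ in Theorem 4.5 is of the type found for Wiener increments by Book and Shore [BS78]. Energy problems like (2.2) govern the probability that a Gaussian process stays above a barrier [AMS14].

Section 2 lists the assumptions. Section 3 proves a large deviation principle for the estimated peak heights. Section 4 derives the selection probabilities, the cluster points and the critical relaxation. We end with the choice of the bandwidth and an appendix of constants.

## 2. Solution sets and their cluster points

The following conditions hold throughout.

**(M1)** $|Y|\le C_1$. On a compact interval $\chi'$ containing $\chi$ in its interior, $m$, $g$ and $\sigma^2$ are continuous, and $g$ and $\sigma^2$ are positive.

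**(M2)** The maximum $M$ of $m$ on $\chi'$ is attained exactly at $k\ge2$ points $x_1,\dots,x_k$, all interior to $\chi$. As $x\to x_j$, we have $M-m(x)\sim a_j|x-x_j|^{\alpha_j}$, with $a_j,\alpha_j>0$.

**(K)** $K$ is an even probability density, nonincreasing on $[0,\infty)$ and zero outside $[-1,1]$. It is either continuous or equal to $\frac12 1_{[-1,1]}$.

**(B)** $h_n\to0$, and for some $b\in[0,1)$ we have $h_{\lfloor tn\rfloor}/h_n\to t^{-b}$ for all $t>0$.

By the standard theory of regular variation, the limit in (B) is locally uniform and $h_n=n^{-b+o(1)}$. By (K) there is a finite measure $\pi$ on $(0,1]$ with

$$K(u)=\int 1\{|u|\le r\}\,\pi(dr). \tag{2.1}$$

Fix disjoint closed intervals $U_j\subset\chi$ with $x_j$ in the interior of $U_j$. The *cluster set* of the maximizers is

$$\mathcal L=\{x:\liminf_n d(x,\Psi_n)=0\}.$$

Put $R=\int K^2$, $\tau_j^2=\sigma^2(x_j)/g(x_j)$, $s_j^2=R\tau_j^2$ and $s_*=\max_j s_j$. Further, let

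$$\beta_j(t)=\int K(u)|t-u|^{\alpha_j}\,du,\qquad \mu_j=\beta_j(0),$$

$$\Gamma_j(v)=\inf\{\tfrac12\|f\|_2^2:\ f\in L^2(\mathbb R),\ K*f\ge v-\beta_j\text{ on }\mathbb R\}. \tag{2.2}$$

The function $\beta_j$ is continuous, tends to infinity with $|t|$, and by (2.1) is minimal at $0$. Taking $f$ constant on a long interval shows that $\Gamma_j$ is finite. It is convex and vanishes for $v\le\mu_j$. Cauchy–Schwarz at $t=0$ gives

$$\Gamma_j(v)\ge(v-\mu_j)^2/(2R)\qquad(v\ge\mu_j). \tag{2.3}$$

Thus $\Gamma_j$ is continuous, and strictly increasing on $[\mu_j,\infty)$.

Besides the inequalities of Bernstein, Doob and Hoeffding, we use two standard results.

*Gärtner–Ellis theorem* [DZ98, Theorem 2.3.6]. Suppose $w_n\to\infty$ and $w_n^{-1}\log Ee^{w_n\langle t,Z_n\rangle}$ converges on $\mathbb R^d$ to a finite differentiable function. Then $Z_n$ satisfies the large deviation principle (LDP) with speed $w_n$, and the rate is the Legendre transform of that function.

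*Kochen–Stone lemma* [KS64]. If $\sum P(A_r)=\infty$, then

$$P(A_r\text{ infinitely often})\ge\limsup_N\frac{(\sum_{r\le N}P(A_r))^2}{\sum_{r,r'\le N}P(A_r\cap A_{r'})}.$$

## 3. Approximation of the peak heights

Put

$$\lambda_{n,j}=nh_n^{2\alpha_j+1},\qquad \Lambda_n=\max_j\lambda_{n,j}+\log n=o(nh_n).$$

A *speed* is a sequence $w_n\to\infty$, possibly defined only along a subsequence, such that $w_n=O(\Lambda_n)$ and the numbers

$$\gamma_{n,j}=(\lambda_{n,j}/w_n)^{1/2},\qquad \theta_{n,j}=\frac{\log^+(1/\lambda_{n,j})}{2\alpha_jw_n}$$

are bounded. For example, $\Lambda_n$ is a speed. A speed is *convergent* if these numbers have limits $\gamma_j,\theta_j$. In that case $\gamma_j\theta_j=0$. Every speed has a convergent subsequence.

We write $h=h_n$ and $w=w_n$. The letters $c,C$ denote positive constants, and all estimates are for large $n$. A pair $(n',h')$ is *$\eta$-close* if $|n'/n-1|\le\eta$ and $|h'/h-1|\le\eta$, where always $\eta\le\frac12$.

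The vector $T_n(n',h')$ of normalized peak heights has coordinates

$$T_{n,j}(n',h')=(nh/w)^{1/2}\Big(\sup_{U_j}\hat m_{n',h'}-M\Big),$$

and $T_n=T_n(n,h)$.

**Lemma 3.1** *Let $e_n=(\Lambda_n/(nh))^{1/3}$. Let $\Omega_n$ be the event that*

$$\Big|\#\{i\le n':X_i\in I\}-n'\int_Ig\Big|\le e_nnh$$

*for all $n'\le2n$ and all intervals $I\subset\chi'$ of length at most $8h$. Then $\Lambda_n^{-1}\log P(\Omega_n^c)\to-\infty$.*

*Proof.* Approximate $I$ from inside and outside by intervals with endpoints on a grid of mesh about $1/n$. This changes the expected count by $O(1)=o(e_nnh)$. Bernstein's inequality and a union bound give

$$P(\Omega_n^c)\le Cn^3\exp(-ce_n^2nh)=Cn^3\exp(-c\Lambda_n/e_n).\qquad\square$$

Let $P_X$ denote probability given all the $X_i$. Under $P_X$ the errors $\xi_i=Y_i-m(X_i)$ are independent and centered. For an interval $I$, put

$$S_{n'}(I)=(nhw)^{-1/2}\sum_{i\le n'}\xi_i1\{X_i\in I\}.$$

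We split the estimator into noise and drift:

$$(nh/w)^{1/2}(\hat m_{n',h'}-M)=Z_{n',h'}-D_{n',h'}.$$

Here $Z$ and $D\ge0$ are $(nh/w)^{1/2}$ times the kernel-weighted averages of $\xi_i$ and of $M-m(X_i)$. By (2.1), on $\Omega_n$,

$$Z_{n',h'}(x)=\frac{\int S_{n'}([x-rh',x+rh'])\,\pi(dr)}{(n'h'/nh)\,g(x)+o(1)}, \tag{3.1}$$

uniformly in $x\in\chi$ and in $\frac12$-close pairs. With the same uniformity, the kernel-weighted distribution of $(x-X_i)/h'$ converges to $K(u)\,du$.

**Lemma 3.2** *Let $J$ be an interval, and let $\nu$ be the number of $i\in(n_1,n_2]$ with $X_i\in J$. Then, for $u>0$ and with $I$ ranging over intervals,*

$$P_X\Big(\max_{n_1\le n'\le n_2}\sup_{I\subset J}|S_{n'}(I)-S_{n_1}(I)|\ge u\Big)\le32\exp\Big(-\frac{u^2nhw}{8C_1^2\nu}\Big).$$

*Proof.* Order these $\nu$ observations by $X_i$. Let $W(n',l)$ be the sum of $\xi_i$ over those of the first $l$ that have $i\le n'$. This is a martingale in each argument, and $\max_le^{tW(n',l)/2}$ is a submartingale in $n'$. Two applications of Doob's $L^2$ inequality, followed by Hoeffding's lemma, give

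$$E_X\max_{n',l}e^{tW(n',l)}\le16E_Xe^{tW(n_2,\nu)}\le16e^{t^2C_1^2\nu/2}.$$

A sum over an interval is a difference of two values of $W$. Apply Markov's inequality with both signs of $t$. $\square$

Let $J\subset\chi$ have length at most $Lh$. Covering it by intervals of length $h$, we obtain on $\Omega_n$

$$P_X\big(\sup|Z_{n',h'}(x)|\ge u\big)\le C(1+L)e^{-cu^2w}, \tag{3.2}$$

where the supremum is over $x\in J$ and all $\frac12$-close pairs. Take $J=\chi$ and $u$ a small multiple of $(nh/w)^{1/2}$. Since $m$ is uniformly continuous, for all $\varepsilon,Q>0$,

$$P\big(\sup|\hat m_{n',h'}(x)-m(x)|>\varepsilon\big)\le e^{-Q\Lambda_n}. \tag{3.3}$$

For $Q=2$ this is summable. Hence, almost surely, $\mathcal L\subset\Psi_0$, and $x_j\in\mathcal L$ if and only if $\Psi_n$ meets $U_j$ infinitely often.

Now fix a convergent speed and one peak, and omit the index $j$ from its constants. Put $L_n=\gamma_n^{-1/\alpha}$. Then $L_n$ is bounded away from zero, and

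$$hL_n=(w/(nh))^{1/(2\alpha)}\to0,\qquad \log L_n=\theta w+o(w). \tag{3.4}$$

Define the window $J_A=\{x_j+th:|t|\le AL_n\}$. For fixed $A$, condition (M2) gives on $\Omega_n$, uniformly in the window and in $\frac12$-close pairs,

$$D_{n',h'}(x_j+th)=\begin{cases}\gamma a\int K(u)|t-(h'/h)u|^\alpha du+o(1),&\gamma>0,\\ a|t/L_n|^\alpha+o(1),&\gamma=0.\end{cases} \tag{3.5}$$

**Lemma 3.3** *Let the speed be convergent and let $\varepsilon,Q>0$. For all sufficiently large $A$, and then all sufficiently small $\eta$, the following hold on $\Omega_n$ with $P_X$-probability at least $1-e^{-Qw}$.*

*(a) For all $\frac12$-close pairs, $\hat m_{n',h'}$ has the same supremum on $J_A$ as on $U_j$.*

*(b) For all $\eta$-close pairs, $x\in J_A$ and $|x'-x|\le\eta h$, we have $|Z_{n',h'}(x')-Z_{n,h}(x)|\le\varepsilon$.*

*Proof.* (a) On a neighborhood of $U_j$, the function $M-m(x)$ lies between two positive multiples of $|x-x_j|^\alpha$. Take $A$ so large that $AL_n\ge4$. On the shell $2^rAL_n\le|t|\le2^{r+1}AL_n$, the drift is at least $c(2^rA)^\alpha$. By (3.2), the probability that the noise exceeds half this bound on some shell is at most

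$$\sum_{r\ge0}C2^rAL_n\exp\big(-c(2^rA)^{2\alpha}w\big).$$

By (3.4), this is at most $e^{-2Qw}$ for large $A$. Outside this event, $Z-D\le-cA^\alpha$ on $U_j\setminus J_A$.

At $x_j$ the drift is bounded. Thus (3.2) gives $Z-D\ge-C_Q$ there, except with probability $e^{-2Qw}$, where $C_Q$ does not depend on $A$. Choose $A$ with $cA^\alpha>C_Q$.

(b) Let $I=[x-rh,x+rh]$ and $I'=[x'-rh',x'+rh']$. The increment $S_{n'}(I')-S_n(I')$ involves only indices between $(1-\eta)n$ and $(1+\eta)n$. The difference $S_n(I')-S_n(I)$ consists of sums over two intervals of length at most $2\eta h$.

All these sums are controlled by $O(AL_n/\eta)$ applications of Lemma 3.2, each with $\nu\le C\eta nh$. So the numerator in (3.1) changes by more than $c\varepsilon$ with probability at most

$$C(AL_n/\eta)\exp(-c\varepsilon^2w/\eta).$$

The denominator is bounded below and changes by $O(\eta)+o(1)$. Also $|Z_{n,h}|\le u$ on $J_A$, except with probability $CAL_ne^{-cu^2w}$. Choose $u$ large and then $\eta$ small, and use (3.4). $\square$

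**Lemma 3.4** *For every speed and all $\varepsilon,Q>0$ there is $\eta>0$ such that, for large $n$,*

$$P\Big(\sup_{\eta\text{-close}}\|T_n(n',h')-T_n\|_\infty>\varepsilon\Big)\le e^{-Qw}.$$

*Proof.* For a convergent speed, combine Lemmas 3.1 and 3.3 with (3.5). Suppose the assertion fails for a general speed. Choose $n_r\uparrow\infty$ violating it with $\eta=1/r$, and pass to a convergent subsequence. The event increases with $\eta$, so this contradicts the convergent case. $\square$

For a convergent speed, put $z_j=s_j\sqrt{2\theta_j}-\gamma_ja_j\mu_j$ and

$$\mathcal I_j(u)=\begin{cases}\dfrac{(u+\gamma_ja_j\mu_j)^2}{2s_j^2}-\theta_j,&u\ge z_j,\\[2mm] \Big(\dfrac{\gamma_ja_j}{\tau_j}\Big)^2\,\Gamma_j\Big(-\dfrac{u}{\gamma_ja_j}\Big),&u<z_j,\ \gamma_j>0,\\[2mm] \infty,&u<z_j,\ \gamma_j=0.\end{cases} \tag{3.6}$$

This function is convex, has compact level sets, and vanishes only at $z_j$. It is asymmetric because one local average suffices to raise a peak, whereas lowering a peak requires lowering all the competing averages.

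**Theorem 3.5** *For every convergent speed $w_n$, the vector $T_n$ satisfies the LDP with speed $w_n$ and rate $\mathcal I(u)=\sum_j\mathcal I_j(u_j)$.*

*Proof.* Condition on an arbitrary sequence of designs in $\Omega_n$. For large $n$, the coordinates of $T_n$ use disjoint observations and are independent. It suffices to prove the conditional LDP for one coordinate $T$. Indeed, independence then gives the joint LDP. Its bounds are uniform on $\Omega_n$ because the designs were arbitrary, and Lemma 3.1 removes the conditioning.

Omit the index $j$ from the constants and the rate. Where finite, the rate is continuous and strictly monotone on each side of $z$. It is therefore enough to prove

$$w^{-1}\log P_X(T\ge u)\to-\mathcal I(u)\quad(u>z),\qquad w^{-1}\log P_X(T\le u)\to-\mathcal I(u)\quad(u<z). \tag{3.7}$$

Write $Z(t)=Z_{n,h}(x_j+th)$. By (2.1) and the definition of $\Omega_n$, uniformly in the window,

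$$w\operatorname{cov}_X(Z(t),Z(t'))=\tau^2(K*K)(t-t')+o(1).$$

The independent summands of $wZ(t)$ are uniformly $O((w/(nh))^{1/2})=o(1)$. Hence the cumulant generating function of a fixed linear combination is $(\frac12+o(1))$ times its variance.

By the Gärtner–Ellis theorem, for a fixed finite set $F$, the vector $(Z(t))_{t\in F}$ satisfies the LDP with rate

$$y\mapsto\inf\{\tfrac12\|f\|_2^2:\ \tau K*f(t)=y_t\text{ for }t\in F\}. \tag{3.8}$$

The same argument applies to any sequence of single points in the window. Thus, uniformly there,

$$P_X(\pm Z(t)>v)=\exp\big(-wv^2/(2s^2)+o(w)\big)\qquad(v>0). \tag{3.9}$$

*Case $\gamma>0$.* Here $\theta=0$ and $L_n$ has a finite limit. Take $A$ large, and let $F$ be a sufficiently fine finite net of the limiting range of $t$, containing $0$. Put

$$T^F=\max_{t\in F}\big(Z(t)-\gamma a\beta(t)\big).$$

By Lemma 3.3 and (3.5), $|T-T^F|\le\varepsilon$ except with probability $e^{-Qw}$. Since $\beta$ is minimal at $0$, (3.9) gives the first limit in (3.7).

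Let $u+2\varepsilon<z$. Scaling (2.2) shows that, for $v<z$,

$$\mathcal I(v)=\inf\{\tfrac12\|f\|_2^2:\ \tau K*f-\gamma a\beta\le v\text{ on }\mathbb R\}.$$

Hence (3.8) gives

$$P_X(T^F<u-\varepsilon)\ge\exp\big(-w\mathcal I(u-2\varepsilon)-o(w)\big).$$

For the opposite bound, the functions $K*f$ with $\frac12\|f\|_2^2\le Q$ are uniformly bounded and equicontinuous, by Cauchy–Schwarz. Also $\beta(t)\to\infty$. So, if $A$ is large and $F$ is fine enough, any such $f$ with $\tau K*f-\gamma a\beta\le u+\varepsilon$ on $F$ satisfies the bound $u+2\varepsilon$ on all of $\mathbb R$. Therefore

$$P_X(T^F\le u+\varepsilon)\le\exp\big(-w\min\{Q,\mathcal I(u+2\varepsilon)\}+o(w)\big).$$

Letting $Q\to\infty$ and $\varepsilon\to0$ proves the second limit.

*Case $\gamma=0$.* Now $L_n\to\infty$. Let $u>z$. An $\eta$-net of $\{|t|\le AL_n\}$ needs $e^{\theta w+o(w)}$ points. Since the drift is nonnegative, Lemma 3.3, (3.9) and a union bound give the upper bound in the first limit.

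For the other bounds, take the points $t\in3\mathbb Z$ with $a|t/L_n|^\alpha\le\varepsilon/2$. Their number $N$ tends to infinity, and $\log N=\theta w+o(w)$. The corresponding $Z(t)$ are independent, and the drifts are at most $\varepsilon$. Hence

$$P_X(T\le u)\le\prod_tP_X(Z(t)\le u+\varepsilon). \tag{3.10}$$

If $u+\varepsilon>0$, the right side is at most $e^{-\kappa_n}$, where

$$\kappa_n=\exp\Big(w\Big[\theta-\frac{(u+\varepsilon)^2}{2s^2}\Big]+o(w)\Big).$$

For $u>z$ this gives $P_X(T>u)\ge\kappa_n/2$. Letting $\varepsilon\to0$ completes the first limit.

Let $u<z$. If $\theta>0$, we may assume $0<u<u+\varepsilon<z$, and then $\kappa_n\ge e^{cw}$. If $\theta=0$, take $u+\varepsilon<0$. Each factor in (3.10) is then at most $e^{-cw}$, and $N\to\infty$. In both cases the second limit is $-\infty$. $\square$

The next lemma converts probability estimates into almost sure statements. It also allows data-driven bandwidths.

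**Lemma 3.6** *Let $w_n$ be a speed defined for all large $n$, and let $H:\mathbb R^k\to\mathbb R$ be Lipschitz and positively homogeneous. Let $d\in\mathbb R$, and assume that $d=0$ or $w_n=\log\log n$. Let $\varepsilon>0$, and let $\phi_n\ge e^{-Qw_n}$ for some $Q>0$. Put $\hat T_n=T_n(n,\hat h_n)$, where $\hat h_n/h_n\to1$ almost surely.*

*(a) If $P(H(T_n)\ge d-\varepsilon)\le\phi_n$ for large $n$ and $\sum\phi_n/n<\infty$, then almost surely $H(\hat T_n)<d$ eventually.*

*(b) If $P(H(T_n)\ge d+\varepsilon)\ge\phi_n$ for large $n$ and $\sum\phi_n/n=\infty$, then almost surely $H(\hat T_n)>d$ infinitely often.*

*Proof.* Let $E_n$ be the event that $|H(T_n(n',h'))-H(T_n)|\le\varepsilon/4$ for all $\eta$-close pairs. By Lemma 3.4, choose $\eta$ so that $P(E_n^c)=o(\phi_n)$. Divide the integers into blocks $[\zeta^r,\zeta^{r+1})$, with $\zeta>1$ close to $1$. The sum of $1/n$ over a block tends to $\log\zeta$.

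(a) Let $n_r$ minimize $\phi_n$ in block $r$. Then $\sum\phi_{n_r}<\infty$. Almost surely, for large $r$, the event $E_{n_r}$ occurs and $H(T_{n_r})<d-\varepsilon$.

By (B), all pairs $(n,\hat h_n)$ in block $r$ are eventually $\eta$-close to $(n_r,h_{n_r})$. Thus $H(T_{n_r}(n,\hat h_n))<d-\varepsilon/2$. The vector $\hat T_n$ is a positive multiple of $T_{n_r}(n,\hat h_n)$, which settles the case $d=0$. If $w_n=\log\log n$, the multiplier is as close to $1$ as we wish, by the choice of $\zeta$.

(b) Let $n_r$ maximize $\phi_n$ in block $r$. Keep a suitable residue class of $r$ and relabel, so that $n_{r-1}\le\eta n_r$ and $\sum\phi_{n_r}=\infty$.

Compute $T'_r$ with the bandwidth and normalization of $T_{n_r}$, but only from the observations $n_{r-1}<i\le n_r$. By exchangeability, the event

$$E'_r=\{|H(T'_r)-H(T_{n_r})|\le\varepsilon/4\}$$

has probability $1-o(\phi_{n_r})$. The events $A_r=\{H(T'_r)\ge d+3\varepsilon/4\}$ are independent, and $P(A_r)\ge(1-o(1))\phi_{n_r}$.

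Put $A'_r=A_r\cap E'_r\cap E_{n_r}$. Then $P(A'_r)\sim P(A_r)$, and $P(A'_r\cap A'_{r'})\le P(A_r)P(A_{r'})$ for $r\ne r'$. By the Kochen–Stone lemma, almost surely infinitely many $A'_r$ occur. On $A'_r$ we have $H(\hat T_{n_r})\ge d+\varepsilon/4$ as soon as $|\hat h_{n_r}/h_{n_r}-1|\le\eta$. $\square$

## 4. Selection among several modes

Except in Theorem 4.4, we now assume that all $\alpha_j$ equal $\alpha$. We drop the index $j$ from $\lambda_{n,j}$, $\mu_j$, $\Gamma_j$, $\gamma_j$ and $\theta_j$. Define

$$p_j=\frac1{2\alpha}\Big(\frac{s_*^2}{s_j^2}-1\Big),\qquad q_j=\min_{v\in\mathbb R}\Big\{\frac{(a_j\mu-v)_+^2}{2s_j^2}+\sum_{i\ne j}\frac{a_i^2}{\tau_i^2}\,\Gamma\Big(\frac v{a_i}\Big)\Big\}. \tag{4.1}$$

Thus $p_j=0$ exactly when $\tau_j$ is maximal. By (2.3), $q_j=0$ exactly when $a_j$ is minimal. Put

$$\varphi_n(p,q)=\lambda_n^pe^{-q\lambda_n},\qquad \Sigma(p,q)=\sum_n\frac{\varphi_n(p,q)}n,\qquad \Delta_j(u)=u_j-\max_{i\ne j}u_i.$$

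By (3.3), the events $\{\Psi_n\cap U_j\ne\emptyset\}$ and $\{\Delta_j(T_n)\ge0\}$ differ with probability at most $e^{-Q\Lambda_n}$, for every $Q$ and large $n$.

**Lemma 4.1** *For every speed and every $d_n\to0$,*

$$\log P(\Delta_j(T_n)\ge d_n)=\log\varphi_n(p_j,q_j)+o(w_n).$$

*Proof.* We may assume that the speed is convergent. The function

$$\mathcal J_j(d)=\inf\{\mathcal I(u):\Delta_j(u)\ge d\}$$

is finite. It is convex, because $\mathcal I$ is convex and $\Delta_j$ is concave. It is therefore continuous, and Theorem 3.5 gives

$$w_n^{-1}\log P(\Delta_j(T_n)\ge d_n)\to-\mathcal J_j(0). \tag{4.2}$$

So far we have not used equality of the exponents. Next,

$$\mathcal J_j(0)=\inf_y\Big\{\mathcal I_j(\max(y,z_j))+\sum_{i\ne j}\mathcal I_i(\min(y,z_i))\Big\}.$$

If $\gamma>0$, the substitution $y=-\gamma v$ gives $\gamma^2q_j$. If $\gamma=0$, finiteness requires $y\ge\max_{i\ne j}z_i$, and the infimum is $\theta(s_*^2/s_j^2-1)$. In both cases,

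$$\mathcal J_j(0)=\gamma^2q_j+2\alpha\theta p_j.$$

Since $\log^+\lambda_n=o(w_n)$, this is also the limit of $-w_n^{-1}\log\varphi_n(p_j,q_j)$. $\square$

Let $\omega_n=\lambda_n-\log\lambda_n$. Then $\omega_n\ge\max\{1,\lambda_n/2,\log(1/\lambda_n)\}$. So $\omega_n+v_n$ is a speed whenever $v_n\to\infty$ and $v_n\le\log n$. Also,

$$\varphi_n(p,q)\,e^{\mp\delta\omega_n}=\varphi_n(p\pm\delta,q\pm\delta).$$

**Theorem 4.2 (Selection probabilities)** *Assume (M1), (M2), (K), (B) and $\alpha_1=\dots=\alpha_k$. For every $\delta>0$ there is $C$ such that, for large $n$,*

$$C^{-1}\lambda_n^{p_j+\delta}e^{-(q_j+\delta)\lambda_n}\le P(\Psi_n\cap U_j\ne\emptyset)\le C\lambda_n^{p_j-\delta}e^{-(q_j-\delta)\lambda_n}.$$

*Proof.* Let $r_n=|\log P(\Psi_n\cap U_j\ne\emptyset)-\log\varphi_n(p_j,q_j)|$. If the claim fails, then $r_n-\delta\omega_n\to\infty$ along a subsequence. On that subsequence use the speed

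$$w_n=\omega_n+\min\{\log n,\ r_n-\delta\omega_n\}.$$

Then $r_n\ge\min(\delta,1)w_n$. But Lemma 4.1 and (3.3) give $r_n=o(w_n)$. $\square$

**Theorem 4.3 (Cluster points)** *Under the assumptions of Theorem 4.2:*

*(a) If $\Sigma(p_j-\delta,q_j-\delta)<\infty$ for some $\delta>0$, then $x_j\notin\mathcal L$ almost surely.*

*(b) If $\Sigma(p_j+\delta,q_j+\delta)=\infty$ for some $\delta>0$, then $x_j\in\mathcal L$ almost surely.*

*Both conclusions remain true when the estimator uses a random bandwidth $\hat h_n$ with $\hat h_n/h_n\to1$ almost surely.*

*Proof.* Choose $v_n\to\infty$ with $v_n\le\log n$. In case (a), let it grow so slowly that the series still converges when its terms are multiplied by $e^{\delta v_n}$. In case (b), let it grow so slowly that the series still diverges when its terms are multiplied by $e^{-\delta v_n}$. Put $w_n=\omega_n+v_n$.

There is $\varepsilon>0$ such that, for large $n$,

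$$P(\Delta_j(T_n)\ge-\varepsilon)\le\varphi_n(p_j,q_j)e^{\delta w_n},\qquad P(\Delta_j(T_n)\ge\varepsilon)\ge\varphi_n(p_j,q_j)e^{-\delta w_n}.$$

Otherwise a subsequence with $\varepsilon\to0$ would contradict Lemma 4.1. Both right sides are at least $e^{-Qw_n}$ for some $Q$. Apply Lemma 3.6 with $H=\Delta_j$ and $d=0$. Finally, (3.3) is uniform in the bandwidth, so it gives the conclusion for $\hat h_n$ as well as for $h_n$. $\square$

If the peaks have different orders, no bandwidth satisfying (B) need find both.

**Theorem 4.4 (Unequal orders)** *Assume (M1), (M2), (K) and (B), with $k=2$, $\alpha_1<\alpha_2$ and $\tau_1\le\tau_2$. Then $\mathcal L=\{x_2\}$ almost surely.*

*Proof.* Use the speed $w_n=\lambda_{n,1}+\log n$, and consider a convergent subsequence. Since $\lambda_{n,2}/\lambda_{n,1}\to0$, we have $\gamma_2=0$ and $z_2\ge0$.

If $\gamma_1>0$, then $z_1<0$. If $\gamma_1=0$, then $w_n\sim\log n$ and $b\ge1/(2\alpha_1+1)$. Hence

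$$\theta_i=b-\frac{1-b}{2\alpha_i},\qquad \theta_2>\theta_1\ge0.$$

In both cases $z_1<z_2$, and so $\mathcal J_1(0)>0$.

By (4.2) and a subsequence argument, there is $\varepsilon>0$ such that, for large $n$,

$$P(\Delta_1(T_n)\ge-\varepsilon)\le e^{-\varepsilon w_n}\le n^{-\varepsilon}.$$

Lemma 3.6(a) excludes $x_1$ from $\mathcal L$. By compactness, $\mathcal L$ is not empty. $\square$

We turn to the relaxed solution sets of [SV12]. Put $\ell_n=\log\log n$ and, for $\rho\ge0$,

$$\Psi_n^\rho=\Big\{x\in\chi:\ \hat m_{n,h_n}(x)\ge\max_\chi\hat m_{n,h_n}-\rho\sqrt{\ell_n/(nh_n)}\Big\}.$$

**Theorem 4.5 (Critical relaxation)** *Under the assumptions of Theorem 4.2, suppose that*

$$\lambda_n/\ell_n\to\gamma^2<\infty,\qquad \log^+(1/\lambda_n)/(2\alpha\ell_n)\to\theta<\infty.$$

*With $\mathcal I$ as in Theorem 3.5, put*

$$\rho_*=\max\{u_i-u_j:\ \mathcal I(u)\le1,\ 1\le i,j\le k\}.$$

*If $\rho>\rho_*$, then $\Psi_n^\rho\to\Psi_0$ almost surely in the Hausdorff distance. If $\rho<\rho_*$, this convergence fails almost surely. For $\gamma=0$,*

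$$\rho_*=\max_{i\ne j}\Big(s_i\sqrt{2(1+\theta)}-s_j\sqrt{2\theta}\Big).$$

*Proof.* The sequence $w_n=\ell_n$ is a convergent speed. Let $H(u)=\max_iu_i-\min_ju_j$.

If $d-\varepsilon>\rho_*$, the minimum of $\mathcal I$ on $\{H\ge d-\varepsilon\}$ exceeds $1$. Hence $P(H(T_n)\ge d-\varepsilon)\le(\log n)^{-1-\delta}$ for some $\delta>0$.

If $d+\varepsilon<\rho_*$, move a point attaining $\rho_*$ slightly towards $(z_1,\dots,z_k)$. By convexity this gives a point with $\mathcal I<1$ and $H>d+\varepsilon$. Hence $P(H(T_n)\ge d+\varepsilon)\ge1/\log n$.

Lemma 3.6 now gives $\limsup H(T_n)=\rho_*$ almost surely.

By (3.3), $\Psi_n^\rho$ eventually lies in any given neighborhood of $\Psi_0$. For $\rho>\rho_*$ it also eventually meets every $U_j$, which proves convergence. For $\rho<\rho_*$ it misses some $U_j$ infinitely often. The last formula follows from (3.6). $\square$

For quadratic peaks and $h_n\asymp n^{-1/5}$, the critical relaxation is therefore

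$$s_*\sqrt{2\log\log n/(nh_n)}.$$

Comparing the estimator only at the points $x_j$ would suggest the larger factor $\max_{i\ne j}(s_i^2+s_j^2)^{1/2}$ in place of $s_*$. The last line of (3.6) explains the difference: on this scale an estimated peak can be too high, but it cannot be too low.

## Choice of the bandwidth

The constants $p_j$ and $q_j$ depend on the unknown model. The next criterion depends only on the bandwidth and on $\alpha$.

**Theorem 4.6** *Fix $\alpha>0$, a kernel satisfying (K) and a bandwidth satisfying (B). Then $\mathcal L=\Psi_0$ almost surely in every model satisfying (M1) and (M2) with all $\alpha_j=\alpha$ if and only if*

$$\sum_n\frac1n\big(\lambda_ne^{-\lambda_n}\big)^Q=\infty\quad\text{for every }Q>0,\qquad \lambda_n=nh_n^{2\alpha+1}. \tag{4.3}$$

*If (4.3) fails, there is such a model with two modes in which the maximizers converge almost surely to one fixed mode.*

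*Proof.* If $p'>p$ and $q'>q$, then $\varphi_n(p',q')\le C\varphi_n(p,q)$. So (4.3) implies the hypothesis of Theorem 4.3(b) for every peak.

Suppose that $\Sigma(Q,Q)<\infty$. Let $X$ be uniform on $\chi'$, and let

$$m(x)=-\min\{|x-x_1|^\alpha,\ 2|x-x_2|^\alpha\},\qquad Y=m(X)\pm\sigma(X),$$

with an independent fair sign and a continuous positive $\sigma$. Choose $\sigma(x_1)/\sigma(x_2)$ so large that $p_2>Q+1$.

We have $q_2>0$. Multiplying $\sigma$ by $t$ leaves $p_2$ unchanged and multiplies $q_2$ by $t^{-2}$. So we can also arrange $q_2>Q+1$. Theorem 4.3(a), with $\delta=1$, gives $\mathcal L=\{x_1\}$. $\square$

Condition (4.3) holds whenever $\lambda_n+\log^+(1/\lambda_n)=o(\log\log n)$. Outside this range, Theorem 4.3 gives the following almost sure conclusions, for $c>0$ and bandwidths satisfying (B).

| $nh_n^{2\alpha+1}$ | Conclusion |
|---|---|
| $n^{c}$ | $\mathcal L$ contains only peaks with minimal $a_j$ |
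| $c\log\log n$ | $x_j\in\mathcal L$ if $cq_j<1$, and $x_j\notin\mathcal L$ if $cq_j>1$ |
| $(\log n)^{-c}$ | $x_j\in\mathcal L$ if $cp_j<1$, and $x_j\notin\mathcal L$ if $cp_j>1$ |
| $n^{-c}$ | $\mathcal L$ contains only peaks with maximal $\sigma^2(x_j)/g(x_j)$ |

The test does not decide the equality cases. In the first and last rows, it does not decide between several equally flat or equally noisy peaks.

The balancing argument in [SV12] leads to a bandwidth of order $n^{-1/4}$. For quadratic peaks this falls in the last row. With constant error variance, the maximizers then accumulate only at the modes where the design density is lowest.

## Appendix

Let $\alpha=2$, so that $\beta(t)=\mu+t^2$. Suppose that $K$ is absolutely continuous with $K'\in L^2$. Then

$$K*K(t)=R-\tfrac12\|K-K(\cdot-t)\|_2^2\ge R-\tfrac12t^2\|K'\|_2^2.$$

Hence $f=(v-\mu)K/R$ is feasible in (2.2), and (2.3) is an equality, whenever

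$$\mu\le v\le r_K\mu,\qquad r_K=1+\frac{2R}{\mu\|K'\|_2^2}.$$

For two peaks with $a_1\le a_2\le r_Ka_1$, the minimum defining $q_2$ is attained in $[a_1\mu,a_2\mu]$. This gives

$$q_1=0,\qquad q_2=\frac{\mu^2(a_2-a_1)^2}{2R(\tau_1^2+\tau_2^2)}.$$

| Kernel | $K(u)$ on $[-1,1]$ | $R$ | $\mu$ | $\int(K')^2$ | $r_K$ |
|---|---|---|---|---|---|
| Triangle | $1-\lvert u\rvert$ | $2/3$ | $1/6$ | $2$ | $5$ |
| Epanechnikov | $\frac34(1-u^2)$ | $3/5$ | $1/5$ | $3/2$ | $5$ |
| Biweight | $\frac{15}{16}(1-u^2)^2$ | $5/7$ | $1/7$ | $15/7$ | $17/3$ |
| Triweight | $\frac{35}{32}(1-u^2)^3$ | $350/429$ | $1/9$ | $35/11$ | $73/13$ |

For the uniform kernel, and for larger ratios $a_2/a_1$, the constant is given by the general formula (4.1).
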